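# The Ordering Cones for Which Systems of Quasivariational Inclusions of Type I Are Solvable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the convex cones in a Banach space for which the systems of quasivariational inclusions of Lin and Tan always have solutions, given Hausdorff continuous, upper or lower cone-quasiconvex mappings. The answer depends on the values of the mappings. For single-valued mappings the cone must be cs-closed and free of infinitesimals, but need not be closed. For compact values it must be closed. For bounded closed convex values its intersection with the unit ball must be weakly compact, and for bounded closed values it must be compact. Each condition is also sufficient. For arbitrary closed values, which Lin and Tan allow, existence fails for every nontrivial cone in dimension at least two. We also give exact conditions for the underlying optimization problems with bounded closed values and for vector saddle points.

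*2020 Mathematics Subject Classification:* 90C29, 49J53, 46B40.

*Keywords:* Quasivariational inclusions, upper and lower $C$-quasiconvex mappings, cs-closed cones, reflexive cones, saddle points.

## 1. Introduction

Let $Y$ be a real Banach space and $C\ne Y$ a convex cone containing $0$, not necessarily closed or pointed. A multivalued mapping $G$ from a compact convex set $B$ to $Y$ gives rise to two problems.

(U), Upper problem: Find $\bar z\in B$ such that $G(z)\subset G(\bar z)+C$ for all $z\in B$.

(L), Lower problem: Find $\bar z\in B$ such that $G(\bar z)\subset G(z)-C$ for all $z\in B$.

Now let $D,K$ be nonempty closed convex subsets of Hausdorff locally convex spaces. Let $S:D\times K\to2^D$ and $T:D\times K\to2^K$ be continuous, with nonempty closed convex values and relatively compact ranges. Take cones $C_i\subset Y_i$ as above and mappings
$$F_1:(D\times K)\times D\to2^{Y_1},\qquad F_2:(D\times K)\times K\to2^{Y_2}.$$

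Systems (A)–(D): Find $\bar p=(\bar x,\bar y)$ such that $\bar x$ solves (U) or (L) for $F_1(\bar p,\cdot)$ on $S(\bar p)$, and $\bar y$ solves (U) or (L) for $F_2(\bar p,\cdot)$ on $T(\bar p)$. The four choices give the four systems.

Lin and Tan [1] study these problems for closed cones, under set-valued forms of Ferro's proper quasiconvexity [2]. Their aim is to remove two assumptions of Tan [3]: convexity of the values and a weak\* compact base for the polar cone. Related existence theorems for closed cones are due to Gong [4] and to Plubtieng and Sitthithakerngkiet [5].

We ask how far the assumptions on the cone and on the values can be weakened. The following table gives necessary and sufficient conditions on the cone for solvability with all Hausdorff continuous quasiconvex data. The terms are defined in Sec. 2, and "half-space" means closed half-space.

| Values | (U) | (L) | Each of (A)–(D) |
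|---|---|---|---|
| points | cs-closed | cs-closed | cs-closed and free of infinitesimals |
| compact | cs-closed | closed | closed |
| bounded closed convex | weakly boundary regular, or a half-space | reflexive, or a half-space | reflexive |
| bounded closed | boundary regular, or a half-space | strongly reflexive, or a half-space | strongly reflexive |
| closed, or closed convex | not treated | not treated | $C=\{0\}$ or $\dim Y=1$ |

The first row extends the single-valued case of [1], for norm continuous mappings, to the largest possible class of cones. The last row shows that Theorems 3.6–3.9 of [1] are false as stated, already for $C=\mathbb R^2_+$. Their proofs treat the sum of a closed set and a closed cone as closed. The middle rows give the exact corrections.

The table also separates the upper and lower problems, which [1] treats as analogous. With bounded closed values in $L^1[0,1]$, for example, (U) is always solvable and (L) is not.

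Several ingredients have predecessors. Hartley [6] and Sterna-Karwat [7] studied efficient points of compact sets for nonclosed cones. Fishburn [8] showed that games with lexicographic payoffs can lack equilibria, and that mechanism underlies our counterexamples for systems. We take cs-closed sets from Jameson [9] and reflexive cones from Casini, Miglierina, Polyrakis and Xanthos [10]. We know of no earlier characterization of the cones for the problems in the table.

## 2. Preliminaries and Definitions

All cones are as in the introduction. We write $B_Y$ for the closed unit ball, $l(C)=C\cap(-C)$, and $C'=\{f\in Y^*:f\ge0\text{ on }C\}$. We put $a\le b$ if $b-a\in C$, and call the inequality strict if also $b-a\notin l(C)$. For a real interval $I$, let $Ie=\{te:t\in I\}$.

The classes of singletons and of nonempty compact, bounded closed convex, bounded closed, closed convex and closed subsets of $Y$ are denoted by $\mathcal P,\mathcal K,\mathcal B_c,\mathcal B,\mathcal F_c,\mathcal F$. Continuity and Lipschitz continuity of mappings into them refer to the Hausdorff distance.

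A set $E$ is *cs-closed* if it contains the sum of every convergent series $\sum\lambda_nx_n$ with $x_n\in E$, $\lambda_n\ge0$ and $\sum\lambda_n=1$. For a cone this means closedness under convergent series. Equivalently, the limit of a convergent decreasing sequence is a lower bound of that sequence. Closed convex sets and all finite-dimensional convex sets are cs-closed.

**Definition 2.1.** *The cone $C$ is called*

(i) *free of infinitesimals if $C\cap(-\overline C)=l(C)$;*

(ii) *reflexive (strongly reflexive) if $C\cap B_Y$ is weakly compact (norm compact);*

(iii) *boundary regular if it is cs-closed and every norm bounded increasing sequence in $C\setminus\operatorname{int}C$ has a convergent subsequence;*

(iv) *weakly boundary regular if it is cs-closed and every norm bounded increasing sequence $(b_n)$ in $C$ with $0\notin\operatorname{int}\overline{\bigcup_n(C-b_n)}$ has a weak cluster point.*

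Reflexive cones are closed.

**Definition 2.2.** [1] *A mapping $G$ is upper $C$-quasiconvex if, whenever $z\in[z_1,z_2]$, we have $G(z_i)\subset G(z)+C$ for at least one $i$. It is lower $C$-quasiconvex if instead $G(z)\subset G(z_i)-C$ for at least one $i$.*

For single-valued mappings the two notions coincide, as do (U) and (L).

Our examples use the following observation. A mapping on $[0,1]$ is upper $C$-quasiconvex if $G+C$ is monotone under inclusion on $[0,1]$, or merely increasing on $[0,1)$. It is lower $C$-quasiconvex if $G-C$ is monotone on $[0,1]$, or merely decreasing on $[0,1)$.

We need two published results.

**Theorem 2.3.** [9] *A cs-closed subset of a Banach space has the same interior as its closure.*

**Theorem 2.4.** [11] *Let $E$ be a nonempty convex subset of a Hausdorff locally convex space. A mapping $E\to2^E$ with closed graph and nonempty convex values, all contained in one compact subset of $E$, has a fixed point.*

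The next proposition yields least elements without requiring a closed order.

**Proposition 2.5.** *Let $M$ be a metric space with a preorder $\preceq$ such that*

$(*)$ *the limit of every convergent decreasing sequence is below all its terms.*

*Let $B$ be nonempty, compact and convex, and let $g:B\to M$ be continuous. Suppose that $z\in[z_1,z_2]$ implies $g(z)\preceq g(z_1)$ or $g(z)\preceq g(z_2)$. Then $g(B)$ has a least element.*

*Proof.* Fix $z_1,z_2$ and put $g_t=g((1-t)z_1+tz_2)$. The sets
$$P=\{t:g_t\preceq g_s\text{ for all }s\le t\},\qquad Q=\{t:g_t\preceq g_s\text{ for all }s\ge t\}$$
cover $[0,1]$, with $0\in P$ and $1\in Q$. By $(*)$, $P$ is closed under increasing limits and $Q$ under decreasing limits. Thus $\tau=\sup P$ lies in $P\cap Q$, and $g_\tau$ is below both $g(z_1)$ and $g(z_2)$.

Hence the compact metric space $E=g(B)$ is directed downward. Every sequence $(a_n)$ in $E$ has a lower bound in $E$: choose a decreasing sequence $b_n\preceq a_n$ and take a subsequential limit.

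Put $E_a=\{v\in E:v\preceq a\}$ and fix a countable base of $E$. For each basic set $V$ that misses some $E_a$, choose one such point $a=a_V$. Let $b\in E$ be a lower bound of all the $a_V$. Then $b$ lies in none of these sets $V$, so $b\in\overline{E_a}$ for every $a\in E$.

Given $a$, we can therefore choose successively $a\succeq b_1\succeq b_2\succeq\cdots$ with $b_n\to b$. By $(*)$, $b\preceq a$. ∎

The remaining results of this section supply the counterexamples.

**Lemma 2.6.**

1) *For $v\in\overline C$ there is a Lipschitz path $\gamma_v:[0,1]\to Y$ with $\gamma_v(0)=v$ and $\gamma_v(t)\in C$ for $t>0$.*

2) *If $C$ is not cs-closed, there is a Lipschitz path $g:[0,1]\to Y$ that decreases on $[0,1)$ and has no least value.*

*Proof.* 1) Choose $\gamma_v(2^{-n})\in C$ within $4^{-n}$ of $v$ and interpolate affinely.

2) Let $v=\sum_{n\ge0}c_n\notin C$ with $c_n\in C$. After grouping terms, $\|c_n\|=O(2^{-n})$. No tail $v_k=\sum_{n\ge k}c_n$ belongs to $C$. If $d=-v_k\in C$ for some $k$, then $d\notin l(C)$, and we replace the series by
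$$\sum_{n\ge k}\bigl(2c_n+2^{k-n-1}d\bigr)=v_k.$$
Thus we may assume that either no tail lies in $-C$, or no term does.

Set $g(1-2^{-k})=-\sum_{n<k}c_n$, interpolate affinely, and put $g(1)=-v$. This path is Lipschitz and decreases on $[0,1)$, and $g(1)\not\le g(0)$. If $g(t)$ were least for some $t<1$, then $g(1-2^{-k})$ would be least for large $k$. Both $-c_k$ and $-v_k$ would then lie in $C$, a contradiction. ∎

Call a bounded sequence $(b_n)$ *escaping* if $\bigcap_n\overline{\operatorname{co}}\{b_k:k\ge n\}=\emptyset$. Part 1) below is a standard construction of James [12].

**Lemma 2.7.**

1) *Let the sets $E_n\subset Y$ lie in one ball, and let $\xi\in Y^{**}\setminus Y$ belong to the weak\* closure of each. Then there is an escaping sequence with $b_n\in E_n$.*

2) *Let $(b_n)$ be escaping and $e\in Y$. Suppose that $\tau_je-\sum_n\lambda^j_nb_n$ converges, where the sums are finite convex combinations and $\tau_j\ge\sum_n\lambda_n^j/n$. Then $\liminf\tau_j>0$.*

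*Proof.* 1) Fix $0<\theta<\operatorname{dist}(\xi,Y)$. Inductively choose $g_n\in B_{Y^*}$ vanishing at $b_1,\dots,b_{n-1}$ with $\xi(g_n)>\theta$, and then $b_n\in E_n$ with $g_m(b_n)>\theta$ for $m\le n$. A point $b$ in all the closed convex hulls of tails would satisfy $g_m(b)\ge\theta$ for every $m$. But $g_m\to0$ pointwise on the closed span of the $b_n$.

2) If $\tau_j\to0$ along a subsequence, then $\lambda_n^j\to0$ for each $n$ along it. The limit of $\sum_n\lambda_n^jb_n$ would lie in the closed convex hull of every tail. ∎

**Proposition 2.8.** *Let $C$ be closed and $\mathcal A\in\{\mathcal B_c,\mathcal B,\mathcal F_c,\mathcal F\}$.*

1) *If $C$ satisfies the condition for $\mathcal A$ in the last column of the table, then $A+C$ and $A-C$ are closed for all $A\in\mathcal A$.*

2) *Otherwise there is a nonzero $f\in C'$ with the following property. For every $e$ with $f(e)=1$ there are $A\in\mathcal A$ and a Lipschitz family $A_r\in\mathcal A$, $0\le r\le1$, such that*
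$$\inf f(A)>-\infty,\qquad 0\notin A+[0,\infty)e+C,\tag{1}$$
$$A\cup\{0\}\subset A_0,\qquad A_r+C=A+C\quad(r>0).\tag{2}$$

*Proof.* 1) The assertion is evident if $C=\{0\}$ or $\dim Y=1$. In the other cases let $a_n+c_n\to v$ with $a_n\in A$ and $c_n\in C$. Then $(c_n)$ is bounded, so it has a weak, respectively norm, cluster point $c\in C$, and $v-c\in A$. Apply the same argument to $-A$.

2) It suffices to find $A\in\mathcal A$ satisfying (1) and $(0,1]e\subset A+C$. We then take $A_r=A\cup\{re\}$, or its closed convex hull if $A$ is convex. For $r>0$ we have $re\in A+c$ with some $c\in C$, so $A_r\subset A+[0,1]c$. This gives (2).

*The classes $\mathcal F_c$ and $\mathcal F$.* Here $C\ne\{0\}$ and $Y\setminus\{0\}$ is connected, so $C$ has a nonzero boundary point. By the Bishop–Phelps theorem, support points are dense in the boundary. Hence there are nonzero $c\in C$ and $f\in C'$ with $f(c)=0$. Take
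$$A=\{te-sc:s\ge1,\ 1/s\le t\le1\}.$$
This set is closed and convex, and $f>0$ on it.

*The class $\mathcal B$.* Take any nonzero $f\in C'$ and a sequence $c_n\in C\cap B_Y$ with no convergent subsequence. Put
$$t_n=\max\{t\ge0:c_n-te\in C\}\le\|f\|,\qquad b_n=c_n-t_ne.$$
The sequence $(b_n)$ is bounded and has no convergent subsequence. So $A=\bigcup_n([1/n,1]e-b_n)$ is bounded and closed. The maximality of $t_n$ gives (1).

*The class $\mathcal B_c$.* Let $C''=\{\xi\in Y^{**}:\xi\ge0\text{ on }C'\}$. We first find $\xi\in C''\setminus Y$ vanishing at a nonzero $f\in C'$, using the idea of Phelps's theorem on weak\* support points [13].

Since $C$ is not reflexive, the weak\* closure of $C\cap B_Y$ contains some $\xi_0\notin Y$. Move from $\xi_0$ in a direction $w\in Y\setminus C$ to the last point $\xi_1$ of that ray in $C''$. Then $\xi_1\notin Y$. Fix $0<\varepsilon<\operatorname{dist}(\xi_1,Y)/2$. As $\xi_1$ is a boundary point of $C''$, some $f_1\in C'$ has $\|f_1\|=1$ and $\xi_1(f_1)<\varepsilon$.

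Ekeland's principle gives $f\in C'$ with $\|f-f_1\|\le1/2$ that minimizes $\xi_1(\cdot)+2\varepsilon\|\cdot-f\|$ on $C'$. By the subdifferential sum rule, some $\xi$ with $\|\xi-\xi_1\|\le2\varepsilon$ attains its minimum on $C'$ at $f$. Thus
$$f\ne0,\qquad\xi\in C''\setminus Y,\qquad\xi(f)=0.$$

Put $R=\|\xi\|$. If $g\in Y^*$ and $g\le1$ on $C\cap RB_Y$, the Hahn–Banach theorem gives $h\in Y^*$ with $\|h\|\le1/R$ and $h\ge g$ on $C$. Hence $\xi(g)\le\xi(h)\le1$. By the bipolar theorem, $\xi$ lies in the weak\* closure of $C\cap RB_Y$.

Since $\xi(f)=0$, Lemma 2.7 gives an escaping sequence $b_n\in C\cap RB_Y$ with $f(b_n)<1/(2n)$. Let
$$A=\overline{\operatorname{co}}\bigcup_n([1/n,1]e-b_n).$$
Each $a\in A$ is a limit of points as in Lemma 2.7 2), and at those points $f\ge\tau_j/2$. Therefore $f(a)>0$, which proves (1).

In all three cases $(0,1]e\subset A+C$ by construction. ∎

## 3. Main Results

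We say that (U) is *always solvable with values in $\mathcal A$* if it has a solution for every continuous upper $C$-quasiconvex $G:B\to\mathcal A$, where $B$ is any nonempty compact convex subset of a Hausdorff locally convex space. For (L) we use lower $C$-quasiconvexity.

**Theorem 3.1.** *Problem (U) is always solvable*

1) *with values in $\mathcal P$, or in $\mathcal K$, if and only if $C$ is cs-closed;*

2) *with values in $\mathcal B_c$ if and only if $C$ is weakly boundary regular or a closed half-space;*

3) *with values in $\mathcal B$ if and only if $C$ is boundary regular or a closed half-space.*

*When the condition fails, there is a Lipschitz counterexample on $[0,1]$.*

*Proof of sufficiency.* Suppose first that $C=\{f\ge0\}$. Among the minimizers of the continuous function $\inf f(G(z))$, choose one at which the infimum is attained, or any one if there is none. It solves (U).

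In the other cases apply Proposition 2.5 to the preorder defined by $A\preceq A'$ if $A'\subset A+C$. To check $(*)$, let $A_n\to A$ and $A_n\subset A_{n+1}+C$. Given $a_0\in A_0$, choose a decreasing sequence $a_n\in A_n$. Then $\operatorname{dist}(a_n,A)\to0$, and $b_n=a_0-a_n$ is a bounded increasing sequence in $C$. We must show that $a_0\in A+C$.

If $(a_n)$ has a convergent subsequence, its limit lies in $A$ and is below $a_0$ by cs-closedness. This settles 1).

For 3), the remaining possibility is that $b_k+\varepsilon B_Y\subset C$ for some $k$ and $\varepsilon>0$. This inclusion persists for $n\ge k$. For large $n$ choose $a\in A$ within $\varepsilon$ of $a_n$. Then $a_0-a\in C$.

For 2), suppose first that $(a_n)$ has a weak cluster point $a$. By Mazur's theorem, convex combinations of successive disjoint blocks of $(a_n)$ converge to $a$. These combinations decrease, and their distances from the convex set $A$ tend to zero. Hence $a\in A$ and $a\le a_0$.

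If there is no weak cluster point, weak boundary regularity gives
$$a_0\in\operatorname{int}\overline{\textstyle\bigcup_n(a_n+C)}\subset\operatorname{int}\overline{A+C}.$$
The set $A+C$ is cs-closed, because $C$ is and every convex series in $A$ converges in $A$. By Theorem 2.3, $a_0\in A+C$.

*Proof of necessity.* Lemma 2.6 2) covers all cones that are not cs-closed. So let $C$ be cs-closed and not a closed half-space, and let $(b_n)_{n\ge1}$ violate Definition 2.1(iv) in case 2), or (iii) in case 3).

In case 2), the sequence has a weak\* cluster point outside $Y$. Applying Lemma 2.7 to its tails and passing to a subsequence, we may assume that it is escaping.

Let $Q=\bigcup_n(C-b_n)$ in case 3), and let $Q$ be the closure of this union in case 2). The union is increasing, so $Q$ is convex. Also $0\in Q$ and $Q+C=Q$.

*Step 1: choice of directions.* We find vectors $e,w$ such that
$$0\notin(0,\infty)e+Q\tag{3}$$
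and one of the following holds:

(a) $w=e\notin\overline C$.

(b) Some $f\in C'$ satisfies $f\ge0$ on $Q$ and $f(e)>0$, and $w\in\ker f\setminus\overline{C_0}$, where $C_0=C\cap\ker f$.

Suppose that $\operatorname{int}Q=\emptyset$ in case 2), or $\operatorname{int}C=\emptyset$ in case 3). Then $Q$ and $\overline C$ are meagre; in case 3) this uses Theorem 2.3. By Baire's theorem there is $e\notin\overline C\cup\bigcup_{m\ge1}(-mQ)$. This gives (3) and (a).

Otherwise there is a nonzero $f\in Y^*$ with $f\ge0$ on $Q$. In case 2), separate $0$ from $\operatorname{int}Q$. In case 3), separate $\operatorname{int}C$ from $\operatorname{co}\{b_n\}$; these sets are disjoint because every point of the hull is below some $b_n$. In both cases $f\in C'$, and every $e$ with $f(e)>0$ satisfies (3).

If some such $e$ lies outside $\overline C$, we have (a). If not, Theorem 2.3 gives $\{f>0\}\subset C$. Since $C$ is not a closed half-space, $C_0\ne\ker f$. Theorem 2.3, applied in $\ker f$, shows that $C_0$ is not dense there. This gives (b).

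*Step 2: the mapping.* Put $\varepsilon_n(t)=\max\{0,\,1/n-(1-t)\}$ and
$$A(t)=\bigcup_n\bigl([\varepsilon_n(t),1]e-b_n\bigr),$$
taking the closed convex hull in case 2). In case 3) the union is closed, since $(b_n)$ has no convergent subsequence. The mapping
$$G(t)=A(t)+[0,t]w,\qquad0\le t\le1,$$
is Lipschitz and has values in the required class.

For $t<1$ and $N\ge1/(1-t)$, let $T_N=\bigcup_{n\ge N}([0,1]e-b_n)$, again with the closed convex hull in case 2). Then
$$T_N\subset A(t)\subset T_N+\operatorname{co}\{b_N-b_n:n\le N\}\subset T_N+C.$$
So $P=A(t)+C$ is independent of $t<1$ and contains $0$. Thus $G(t)+C=P+[0,t]w$ increases on $[0,1)$, and $G$ is upper $C$-quasiconvex.

*Step 3: there is no solution.* The increase is strict. Under (a), take $g\in C'$ with $g(w)<0$. Its infimum on $P+[0,t]w$ is finite and strictly decreasing in $t$. Under (b), argue in the same way inside $\ker f$, with $g\ge0$ on $C_0$ and $g(w)<0$. Here $P\cap\ker f=(A(0)\cap\ker f)+C_0$, so the infimum is again finite. Hence no $t<1$ is a solution.

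Finally, $A(1)+C\subset(0,1]e+Q$. This is immediate in case 3) and follows from Lemma 2.7 2) in case 2). Using (3) under (a), and $f$ under (b), we obtain $0\notin G(1)+C$. Since $0\in G(0)+C$, the point $1$ is not a solution either. ∎

**Theorem 3.2.** *Problem (L) is always solvable*

1) *with values in $\mathcal P$ if and only if $C$ is cs-closed;*

2) *with values in $\mathcal K$ if and only if $C$ is closed;*

3) *with values in $\mathcal B_c$ (in $\mathcal B$) if and only if $C$ is reflexive (strongly reflexive) or a closed half-space.*

*When the condition fails, there is a Lipschitz counterexample on $[0,1]$.*

*Proof.* Part 1) is contained in Theorem 3.1.

For sufficiency in 2) and 3), let first $C=\{f\ge0\}$. Choose a minimizer of $\sup f(G(z))$, with the supremum not attained if possible. It solves (L). In the other cases $G(z)-C$ is closed, by compactness or Proposition 2.8. Apply Proposition 2.5 to $z\mapsto G(z)-C$, with the closed sets ordered by inclusion and the Hausdorff distance truncated at $1$.

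For necessity we construct a Lipschitz mapping $H$ such that $H+C$ strictly decreases on $[0,1)$ and $H(1)\not\subset H(0)+C$. Then $G=-H$ is lower $C$-quasiconvex, and (L) has no solution.

If there is $v\in\overline C\setminus C$, put
$$H(t)=[0,(1-t)/2]v+[0,1]\gamma_v(1-t).$$
For $t<1$ we have $H(t)+C=[0,(1-t)/2]v+C$. These sets strictly decrease and omit $v$, whereas $v\in H(1)$.

If $C$ is closed and violates 3), take $f$ from Proposition 2.8. Since $C$ is not a half-space, we can choose $e\notin C$ with $f(e)=1$. Put
$$H(t)=A_{1-t}+[0,1-t]e.$$
For $t<1$ we have $H(t)+C=A+[0,1-t]e+C$. These sets strictly decrease, because $A$ is bounded and some member of $C'$ is negative at $e$. They omit $0$ by (1), whereas $0\in H(1)$. ∎

We turn to the systems. From now on, each $F_i(p,\cdot)$ is upper or lower $C_i$-quasiconvex according to the type of its problem. Put $\Phi_i=F_i+C_i$ for an upper problem and $\Phi_i=F_i-C_i$ for a lower one. In Banach spaces, the continuity hypotheses of [1, Theorems 3.6–3.9] say exactly that the $\Phi_i$ are Hausdorff continuous. The next proposition is the fixed point argument of [1], with the missing hypothesis supplied.

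**Proposition 3.3.** *If $\Phi_1,\Phi_2$ are continuous and have nonempty closed values, the system has a solution.*

*Proof.* Let $M_1(p)$ be the set of $z\in S(p)$ at which $\Phi_1(p,\cdot)$ is largest on $S(p)$ in the upper case, or smallest in the lower case. This set is nonempty by Proposition 2.5 and convex by quasiconvexity.

Let $p_\beta\to p$ and $z_\beta\to z$ with $z_\beta\in M_1(p_\beta)$. Then $z\in S(p)$. Given $w\in S(p)$, there are, along a subnet, points $w_\beta\in S(p_\beta)$ tending to $w$. The inclusion between $\Phi_1(p_\beta,w_\beta)$ and $\Phi_1(p_\beta,z_\beta)$ passes to the limit because the limiting sets are closed. Hence $z\in M_1(p)$.

Define $M_2$ in the same way and apply Theorem 2.4 to $M_1\times M_2$. ∎

**Theorem 3.4.** *Fix one of Systems (A)–(D) and a class of values $\mathcal A_i$ for each $F_i$. Consider the following condition on $C_i$:*

1) *for $\mathcal P$, it is cs-closed and free of infinitesimals;*

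2) *for $\mathcal K$, it is closed;*

3) *for $\mathcal B_c$, it is reflexive;*

4) *for $\mathcal B$, it is strongly reflexive;*

5) *for $\mathcal F_c$ or $\mathcal F$, either $C_i=\{0\}$ or $\dim Y_i=1$.*

*If both cones satisfy their conditions, the system has a solution for all continuous $F_i$ with values in $\mathcal A_i$. If either cone does not, there is an unsolvable system with $D=K=[0,1]$, $S\equiv D$, $T\equiv K$ and Lipschitz mappings $F_i$ with values in $\mathcal A_i$.*

*Proof of sufficiency.* In cases 2)–5), $\Phi_i$ has closed values, by compactness or Proposition 2.8. In case 1), replace $C_i$ temporarily by $\overline{C_i}$, which preserves quasiconvexity. Proposition 3.3 gives a solution $\bar p=(\bar x,\bar y)$ of the resulting system.

Suppose that $C_1$ was replaced. By Theorem 3.1, $F_1(\bar p,\cdot)$ has a $C_1$-least value on $S(\bar p)$, say at $z$. Then
$$F_1(\bar p,\bar x)-F_1(\bar p,z)\in C_1\cap(-\overline{C_1})=l(C_1).$$
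So the value at $\bar x$ is also $C_1$-least. The same argument applies to $C_2$.

*Proof of necessity.* By symmetry, suppose that $C=C_1$ fails its condition, and take $F_2\equiv\{0\}$. If $C$ is not cs-closed, use $F_1(p,z)=\{g(z)\}$ with $g$ from Lemma 2.6.

In the remaining cases we construct a Lipschitz $H:[0,1]^2\to\mathcal A_1$ with two properties:

- For $x>0$, the set $H(x,z)+C$ strictly decreases in $z$.
- The set $H(0,z)+C$ is nondecreasing and nonconstant in $z$.

Put $F_1((x,y),z)=H(x,z)$ for an upper problem, and $F_1((x,y),z)=-H(x,1-z)$ for a lower one. Monotonicity gives the required quasiconvexity. When $x>0$, the only solution of the first problem is $z=0$. When $x=0$, the point $z=0$ is not a solution. Thus $z=x$ is never a solution, and the system is unsolvable.

In case 1), take $c\in C\setminus l(C)$ with $-c\in\overline C$, and put
$$H(x,z)=\{z(c+\gamma_{-2c}(x))\}.$$
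The coefficient of $z$ lies in $C\setminus l(C)$ for $x>0$ and equals $-c$ for $x=0$.

In cases 2)–5), if there is $v\in\overline C\setminus C$, put
$$H(x,z)=[0,x(1-z)]v+[0,z]\gamma_v(x).$$
The values are compact and convex. The set $H(x,z)+C$ equals $[0,x(1-z)]v+C$ for $x>0$, and $[0,z]v+C$ for $x=0$.

In cases 3)–5) with $C$ closed, use Proposition 2.8 and put
$$H(x,z)=A_{(x+1-z)/2}-[0,x(1-z)]e.$$
Except at $(x,z)=(0,1)$, we have $H(x,z)+C=A-[0,x(1-z)]e+C$. The infimum of $f$ on this set is $\inf f(A)-x(1-z)$, which gives the first property. By (1) and (2), $H(0,1)+C$ strictly contains $A+C$, which gives the second. ∎

In cases 2)–5), sufficiency used only the continuity of $\Phi_i$. These cases therefore also give the exact range of validity of [1, Theorems 3.6–3.9] in Banach spaces, under their original continuity hypotheses.

**Example 3.5.** Let $C=\mathbb R^2_+$, $e=(0,1)$ and $A=\{(-s,t):s\ge1,\ 1/s\le t\le1\}$. The last construction gives
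$$H(x,z)=\overline{\operatorname{co}}\Bigl(A\cup\bigl\{\tfrac{x+1-z}{2}\,e\bigr\}\Bigr)-[0,x(1-z)]e.$$
Here $H(x,z)+C$ is the open half-plane $\{(u,v):v>-x(1-z)\}$, except at $(x,z)=(0,1)$, where it is $\{v\ge0\}$. Take $F_1((x,y),z)=H(x,z)$, $F_2\equiv\{0\}$ and $S\equiv T\equiv[0,1]$. All hypotheses of [1, Theorem 3.6] hold, and System (A) has no solution.

For lattice cones the conditions become familiar properties of the space.

**Corollary 3.6.** *Let $C$ be the positive cone of a Banach lattice $Y$ with $\dim Y\ge2$, and take $C_1=C_2=C$.*

1) *Problem (U) is always solvable with values in $\mathcal B$, or in $\mathcal B_c$, if and only if $Y$ contains no isomorphic copy of $c_0$.*

2) *Each of (L) and (A)–(D) is always solvable with values in $\mathcal B_c$ if and only if $Y$ is reflexive.*

3) *Each of (L) and (A)–(D) is always solvable with values in $\mathcal B$ if and only if $\dim Y<\infty$.*

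*Proof.* The cone is not a half-space, and $B_Y\subset(C\cap B_Y)-(C\cap B_Y)$. So 2) and 3) follow from Theorems 3.2 and 3.4.

By [14, Theorem 4.60], the following are equivalent: $Y$ contains no copy of $c_0$; it contains no lattice copy of $c_0$; every norm bounded increasing sequence in $C$ converges. If they hold, $C$ is boundary regular.

If they fail, take disjoint positive vectors $u_0,u_1,\dots$ equivalent to the unit basis of $c_0$. The bounded increasing sequence $b_n=u_1+\dots+u_n$ has no weak cluster point. For $c\in C$ and $\delta>0$,
$$(c-b_n+\delta u_0)^+\ge\delta u_0.$$
Hence $-\delta u_0\notin\overline{\bigcup_n(C-b_n)}$, and $C$ is not weakly boundary regular. Theorem 3.1 now gives 1). ∎

We finish with the saddle point problem of [1, Corollary 3.17]. Although it is a special system, it admits no additional cones.

**Corollary 3.7.** *The following are equivalent.*

1) *$C$ is cs-closed and free of infinitesimals.*

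2) *For all $D,K,S,T$ as in Sec. 1 and every continuous $F:D\times K\to Y$ such that all $F(\cdot,y)$ and $-F(x,\cdot)$ are $C$-quasiconvex, there is $\bar p=(\bar x,\bar y)\in S(\bar p)\times T(\bar p)$ with*
$$F(\bar x,y)\le F(\bar x,\bar y)\le F(x,\bar y)\quad\text{for all }x\in S(\bar p),\ y\in T(\bar p).$$

3) *Statement 2) holds for Lipschitz $F$ on $[0,1]^2$ with $S\equiv T\equiv[0,1]$.*

*Proof.* Theorem 3.4, with $F_1((x,y),z)=F(z,y)$ and $F_2((x,y),z)=-F(x,z)$, gives 1) ⇒ 2). Clearly 2) ⇒ 3).

If $C$ is not cs-closed, then $F(x,y)=g(x)$, with $g$ from Lemma 2.6, refutes 3). Suppose that $C$ is cs-closed and that some $c\in C\setminus l(C)$ has $-c\in\overline C$. For $k\ge0$ choose $u_k\in2^{k+2}c+C$ with $\|u_k\|\le1$. Let $u(s)=u_k$ on $(2^{-k-1},2^{-k}]$, and define the symmetric Lipschitz mapping
$$F(x,y)=\int_0^{xy}u(s)\,ds-(x+y)c.$$

For $y>0$, the mapping $F(\cdot,y)$ is piecewise affine on $(0,1]$. Its slopes are $yu_k-c$, where $y\ge xy>2^{-k-1}$, so they lie in $c+C$. Thus it strictly increases on $(0,1]$ and, by cs-closedness, on $[0,1]$. On the other hand, $F(\cdot,0)$ strictly decreases.

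All partial mappings are therefore monotone, and the quasiconvexity hypotheses hold. At a saddle point, $\bar y>0$ would force $\bar x=0$ and then $\bar y=0$. Likewise, $\bar y=0$ would force $\bar x=1$ and then $\bar y=1$. Hence 3) fails. ∎

*Remark.* Condition 1) holds for many nonclosed cones. Examples are all cones in $\mathbb R^n$ with pointed closure, and the cone in $L^p[0,1]$ consisting of $0$ and the functions that are positive almost everywhere. The lexicographic cone in $\mathbb R^2$ is cs-closed but has infinitesimals. For it, single-valued quasiconvex optimization problems are always solvable, while systems and saddle point problems are not.
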